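\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\bA}{\mathbb A}
\newcommand{\bB}{\mathbb B}
\newcommand{\bE}{\mathbb E}
\newcommand{\bK}{\mathbb K}
\newcommand{\bM}{\mathbb M}
\newcommand{\bS}{\mathbb S}
\newcommand{\bY}{\mathbb Y}
\DeclareMathOperator{\Lap}{Lap}

\title{\textbf{Contrast-Independent Hierarchical Compression for Monotone Discretizations of Planar Elliptic Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the compression of solution operators of two-dimensional elliptic problems with rough coefficients of unrestricted contrast. The stiffness matrix is assumed to be symmetric, positive definite and diagonally dominant, with nonpositive off-diagonal entries and a planar graph. This covers linear finite elements for every positive scalar coefficient on every triangulation without obtuse angles. We prove that, after an offline stage, the system with $N$ unknowns can be solved to relative accuracy $\epsilon$ in the energy norm in $\mathcal O(N\log\log(1/\epsilon))$ arithmetic operations. The constant is absolute, and rounding errors are amplified at most polynomially in $N$ and the condition number. For $\epsilon\le1/N$, a randomized offline stage has nearly linear cost. The proof rests on a structure theorem: the discrete Dirichlet-to-Neumann map on $b$ nodes of one boundary component has a hierarchical approximation of size $\mathcal O(b\log b\log(b/\epsilon))$, whatever the medium inside. High-contrast channels can create interactions of high rank between distant boundary arcs, but two such interactions cannot cross. We deduce this from a determinant inequality for totally nonnegative matrices.
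\end{abstract}

\noindent\textbf{Keywords:} sparse compression, rough coefficients, high contrast, hierarchical matrices, total positivity, planar networks\\[1ex]
\textbf{AMS subject classifications:} 65N22, 65N30, 65F55, 15B48

\section{Introduction}

Let $\Omega\subset\R^2$ be a bounded polygon, and let $\mathbf A$ be a measurable field of symmetric matrices with eigenvalues in $[\alpha,\beta]$, where $0<\alpha\le\beta<\infty$. For $f\in L^2(\Omega)$, the function $u=\mathcal A^{-1}f\in H^1_0(\Omega)$ is defined by
\begin{equation}\label{pde}
a(u,v):=\int_\Omega(\mathbf A\nabla u)\cdot\nabla v\,\mathrm dx=(f,v)_{L^2(\Omega)}\qquad\text{for all }v\in H^1_0(\Omega).
\end{equation}
We write $\|\cdot\|_a$ for the energy norm. Let $\mathcal T_h$ be a triangulation with $N$ interior nodes and hat functions $\phi_i$. Denote by $\mathcal A_h^{-1}$ the solution operator of the linear finite element method and by $\bA\in\R^{N\times N}$ its stiffness matrix. Our only assumption on the discretization is the monotonicity condition
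\begin{equation}\label{sign}
a(\phi_i,\phi_j)\le0\qquad\text{for all distinct nodes }i,j,\text{ boundary nodes included.}
\end{equation}

\begin{remark}
Condition \eqref{sign} holds for every scalar coefficient if no triangle is obtuse. It holds for every diagonal coefficient on a Cartesian mesh with bisected cells. Neither case restricts the contrast $\beta/\alpha$ or the geometry of the medium. Bilinear elements are not covered, because their matrix graph is not planar.
\end{remark}

When \eqref{pde} is solved for many right-hand sides, it pays to build a data-sparse approximation of $\mathcal A_h^{-1}$ offline and to apply it online. We ask how cheap the online stage can be when nothing is assumed about the contrast.

Numerical homogenization obtains such approximations from localized, operator-adapted functions. Examples are the Localized Orthogonal Decomposition \cite{MP14}, its super-localized variant \cite{HP23}, and the hierarchical bases of \cite{Owh17,FP20}. In two dimensions, the related sparse factorization of \cite{SKO21} has $\mathcal O(N\log^2(N/\epsilon))$ entries at fixed contrast. Our starting point is the work of Garay, Mohr, Peterseim and Zimmer \cite{GMPZ}, who combine super-localization with a hierarchical basis and compress the solution operator in several stages. Their planar experiments indicate that hierarchical compression survives high-contrast channels, at a price. The patch order is raised by one for each factor of ten in the contrast, and the condition numbers of the level blocks exceed $10^6$ at contrast $10^5$. Their estimates are not uniform in the contrast.

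Low-rank methods meet the same difficulty. The ranks in \cite{BH03} grow with $\beta/\alpha$, and the recent estimate of \cite{HMP26} gives rank $\mathcal O(\sqrt{\beta/\alpha}\,\log(1/\epsilon))$ in the plane. The contrast-independent approximation in \cite{Beb16} uses other norms. In the energy norm the difficulty is real, since parallel channels carry many independent signals between distant regions. For arbitrary coefficients, the two benchmarks that we know are nested dissection \cite{Geo73,LRT79}, with $\mathcal O(N\log N)$ operations per solve, and the planar solver of Koutis and Miller \cite{KM07}, with $\mathcal O(N\log(1/\epsilon))$. Both cost $\mathcal O(N\log N)$ at an algebraic accuracy $\epsilon=N^{-s}$. Marching on a Cartesian grid \cite{Ban77} needs only $\mathcal O(N)$ exact operations per solve, but it amplifies errors exponentially in the marching distance. We therefore control error amplification as well as operation counts.

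This paper proves two results under \eqref{sign}, and more generally for the planar network matrices of Section~\ref{sec:response}.
\begin{itemize}
\item The Schur complement onto $b$ nodes of one boundary component can be applied with relative spectral error $\epsilon$ in $\mathcal O(b\log b\log(b/\epsilon))$ operations. The bound depends neither on the coefficient nor on the number of eliminated nodes (Theorem~\ref{thm:hier}).
\item The inverse $\bA^{-1}$ can be applied with relative energy error $\epsilon$ in $\mathcal O(N\log\log(1/\epsilon))$ operations, with the same amount of storage and with polynomially bounded error amplification (Theorem~\ref{thm:main}). At algebraic accuracy, the cost is $\mathcal O(N\log\log N)$.
\end{itemize}
The second result concerns the full finite element system. Unlike \cite{GMPZ}, it does not produce a coarse model whose dimension is independent of $h$.

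The main idea is to let the coefficient decide which blocks are compressed. Take four boundary arcs in cyclic order. We show that either the first and third, or the second and fourth, interact with rank $\mathcal O(\log(b/\epsilon))$. On every level of a hierarchy of arcs, the pairs that cannot be compressed are then few, because they form graphs without crossing chords.

Several ingredients are borrowed. The positivity of circular minors is due to Colin de Verdi\`ere \cite{CdV94} and to Curtis, Ingerman and Morrow \cite{CIM98}. Exact elimination on small subdomains followed by compression is the design of \cite{XCGL09}, where the cost is expressed through a rank bound. A parallel design, with the Monge property in place of low rank, is used for planar shortest paths and cuts \cite{FR06,INSW11}. We also use planar divisions \cite{KMS13} and Laplacian preconditioners \cite{LPS15,KLPSS16,KS16}. Rapid singular value decay is known for special totally positive matrices such as Cauchy matrices \cite{BT17}. To our knowledge, the determinant inequalities of Section~\ref{sec:hier} and the resulting rank dichotomy are new.

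Section~\ref{sec:response} collects properties of response matrices. Section~\ref{sec:hier} proves the crossing inequality and builds the hierarchical approximation. Section~\ref{sec:comp} constructs the compressed solution operator. Stability and offline cost are treated in the appendices.

\section{Response matrices of planar subdomains}\label{sec:response}

Throughout, $\log$ has base two, $0<\epsilon\le1/4$, and all implied constants are absolute. The symbol $\preceq$ compares quadratic forms.

We measure the cost of a matrix by \emph{linear schemes}. A scheme starts from input variables, computes further variables $z_k=\sum_{j<k}t_{kj}z_j$, and returns some of them. Its \emph{size} is the number of nonzero entries of $T=(t_{kj})$. Up to a constant, the size bounds both the storage and the number of operations. Its \emph{growth} is the largest modulus of an entry of $T$ or $(I-T)^{-1}$. The entry $(k,j)$ of $(I-T)^{-1}$ is the factor with which an error in $z_j$ reaches $z_k$.

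\subsection{Network matrices and circular positivity}

For a symmetric array $W=(w_{ij})_{i\ne j}$, let $\Lap(W)$ be the matrix of the form $\sum_{i<j}w_{ij}(x_i-x_j)^2$. A \emph{network matrix} is a symmetric matrix with nonpositive off-diagonal entries and nonnegative row sums. Equivalently, it is the sum of $\Lap(W)$, with \emph{weights} $w_{ij}\ge0$, and a nonnegative diagonal matrix. It is \emph{planar} if the graph of its nonzero weights is planar. Since the hat functions sum to one, \eqref{sign} makes $\bA$ a positive definite planar network matrix.

Let $G$ be a graph drawn in the plane without crossings, and let $\bK$ be a network matrix whose weights are supported on its edges. Split the vertices into \emph{terminals} $B$ and interior vertices $U$, and assume that $\bK_{UU}$ is positive definite. The \emph{response matrix} is
\[
\Lambda=\bK_{BB}-\bK_{BU}\bK_{UU}^{-1}\bK_{UB}.
\]
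Eliminating one vertex preserves the signs of the off-diagonal entries and of the row sums. Hence $\Lambda$ is a network matrix. We denote its weights by $w_{ij}=-\Lambda_{ij}$.

A set of terminals is \emph{cofacial} if all its elements are incident to one face of $G$. A new vertex in that face can be joined to them without crossings, and this orders them cyclically. For sequences $P=(p_s)$ and $Q=(q_t)$, write $W[P,Q]=(w_{p_sq_t})$. Weights on a cyclically ordered set are \emph{circularly positive} if
\begin{equation}\label{circ}
\det W[P,Q]\ge0\quad\text{whenever }p_1,\dots,p_k,q_k,\dots,q_1\text{ are distinct and in cyclic order.}
\end{equation}
Each such $W[P,Q]$ is then \emph{totally nonnegative}: all its minors are nonnegative. The following lemma is essentially that of \cite{CdV94,CIM98}. We include the argument because we allow positive row sums and terminals on other faces.

\begin{lemma}\label{lem:paths}
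\begin{enumerate}
\item[(i)] The weights of $\Lambda$ on any cofacial set of terminals are circularly positive.
\item[(ii)] If $B_1,B_2\subset B$ are disjoint and a set of $\nu$ vertices meets every path from $B_1$ to $B_2$, then $\Lambda[B_1,B_2]$ has rank at most $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For disjoint sequences $P,Q$ of $k$ terminals,
\[
\det\Lambda[P,Q]\,\det\bK_{UU}=\det\begin{pmatrix}\bK_{PQ}&\bK_{PU}\\ \bK_{UQ}&\bK_{UU}\end{pmatrix}.
\]
Expand the right-hand side over permutations. Every nonzero term consists of $k$ vertex-disjoint paths from $P$ through $U$ to $Q$, together with a permutation of the unvisited part of $U$. In the situation of (ii), there is no such term for $k>\nu$.

In the situation of \eqref{circ}, two paths with alternating endpoints must meet, by the Jordan curve theorem. Thus $p_s$ is joined to $q_s$ for every $s$. A path with $e$ edges is then a cycle of the permutation. It has sign $(-1)^{e-1}$ and carries $e$ negative entries, so its contribution is negative. Summing over the permutations of the unvisited vertices gives a principal minor of $\bK_{UU}$, which is positive. Therefore $\det W[P,Q]=(-1)^k\det\Lambda[P,Q]\ge0$.
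\end{proof}

\subsection{A contrast-independent scale for the entries}

The weights can range over arbitrarily many orders of magnitude, so each entry needs its own tolerance. Let $W$ be circularly positive on $b$ points. For $i\ne j$, define the \emph{bottleneck weight}
\[
\mu(i,j):=\max_{i=i_0,i_1,\dots,i_k=j}\ \min_{1\le s\le k}w_{i_{s-1}i_s},
\]
where the maximum runs over all paths in the complete graph on these points. For distinct $i,j,k$,
\begin{equation}\label{ultra}
w_{ij}\le\mu(i,j),\qquad \mu(i,j)\ge\min\{\mu(i,k),\mu(k,j)\}.
\end{equation}
For $t>0$, a \emph{$t$-cluster} is a connected component of the graph of weights at least $t$. Two distinct points lie in one $t$-cluster exactly when their bottleneck weight is at least $t$.

\begin{lemma}\label{lem:mu}
Let $p,q,p',q'$ be distinct and in cyclic order.
\begin{enumerate}
\item[(i)] If $\mu(p,p')\ge t$ and $\mu(q,q')\ge t$ with $t>0$, then all four points lie in one $t$-cluster.
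\item[(ii)] At least one of $w_{pq'}w_{qp'}$ and $w_{pq}w_{p'q'}$ is at most $\mu(p,p')\mu(q,q')$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose that the clusters of $p$ and $q$ differ. A path from $p$ to $p'$ with weights at least $t$ contains an edge $uu'$ that crosses the chord $qq'$. Likewise, a path from $q$ to $q'$ with weights at least $t$ contains an edge $vv'$ that crosses $uu'$. Name the endpoints so that $u,v,u',v'$ are in cyclic order. Then \eqref{circ} gives $w_{uv'}w_{vu'}\ge w_{uu'}w_{vv'}\ge t^2$. One of the two factors on the left is at least $t$ and joins the clusters, a contradiction.

(ii) By symmetry, assume that $pq$ has the largest bottleneck weight among the four sides of the quadrilateral. Then \eqref{ultra} gives $\mu(p,p')\ge\mu(q,p')\ge w_{qp'}$ and $\mu(q,q')\ge\mu(p,q')\ge w_{pq'}$.
\end{proof}

\begin{lemma}\label{lem:spectral}
Let $\widetilde W$ be symmetric with $|\widetilde w_{ij}-w_{ij}|\le\delta\mu(i,j)$ for all $i\ne j$. Then
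\[
(1-\delta b^3)\Lap(W)\preceq\Lap(\widetilde W)\preceq(1+\delta b^3)\Lap(W).
\]
\end{lemma}

\begin{proof}
A path realizing $\mu(i,j)$ has fewer than $b$ edges, each of weight at least $\mu(i,j)$. The Cauchy--Schwarz inequality along it yields $\mu(i,j)(x_i-x_j)^2\le b\,x^T\Lap(W)x$. Sum over the pairs $i<j$.
\end{proof}

\section{Hierarchical approximation at arbitrary contrast}\label{sec:hier}

We first prove an inequality for totally nonnegative matrices. We then transfer it to crossing families of chords and use it to choose a block partition.

\subsection{A determinant inequality for totally nonnegative matrices}

A matrix is \emph{totally positive} if all its minors are positive. We use two classical facts, for which we refer to \cite{FJ11}. By Whitney's theorem, totally positive matrices are dense among totally nonnegative ones. By the Hadamard--Fischer inequality, a square totally nonnegative matrix $M$ satisfies
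\begin{equation}\label{fischer}
\det M\le\det M[X,X]\prod_{s\notin X}M_{ss}\qquad\text{for every index set }X.
\end{equation}
In particular, if all entries are at most one, then so are all minors.

Let $D(i,j,k)$ be the minor of $M$ with rows $i+1,\dots,i+k$ and columns $j+1,\dots,j+k$, and set $D(i,j,0)=1$. The Desnanot--Jacobi identity reads
\begin{equation}\label{dodgson}
D(i,j,k)\,D(i+1,j+1,k)=D(i+1,j,k)\,D(i,j+1,k)+D(i,j,k+1)\,D(i+1,j+1,k-1).
\end{equation}

\begin{lemma}\label{lem:small}
There is an absolute constant $\gamma_0>0$ such that every totally positive matrix of order $m\ge2$ with entries at most one has a minor that is at most $e^{-\gamma_0m^2}$.
\end{lemma}

\begin{proof}
Put $F(2i+k,2j+k,k):=-\ln D(i,j,k)\ge0$, and consider the open pyramid
\[
\Pi=\{(x,y,k)\in\R^3:\ k>0,\ k<x<2-k,\ k<y<2-k\}.
\]
The function $F$ is defined on the set $Z_0$ of integer points of $m\overline\Pi$ with $x\equiv y\equiv k\pmod2$. Let $Z_1$ be the set of integer points of $m\Pi$ with $x\equiv y\equiv k+1\pmod 2$. With $e_0=(1,1,0)$, $e_1=(1,-1,0)$ and $e_2=(0,0,1)$, define
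\[
\Box F(z):=F(z+e_1)+F(z-e_1)+F(z+e_2)+F(z-e_2)-2F(z+e_0)-2F(z-e_0).
\]
For $z=(2i+k+1,2j+k+1,k)\in Z_1$, the three products in \eqref{dodgson} correspond to $z\pm e_0$, $z\pm e_1$ and $z\pm e_2$. The inequality $(s+t)^2\ge4st$ therefore gives
\begin{equation}\label{wave}
\Box F(z)\ge\ln4\qquad\text{for all }z\in Z_1.
\end{equation}

Fix a nonzero function $0\le\chi\in C_c^2(\Pi)$, and let $\chi_m=\chi(\cdot/m)$. The stencil $\Box$ is symmetric and annihilates affine functions, so $|\Box\chi_m|\le Cm^{-2}$. Since $\chi_m$ vanishes outside $m\Pi$, summation by parts gives
\[
\ln4\sum_{z\in Z_1}\chi_m(z)\le\sum_{z\in Z_1}\chi_m(z)\,\Box F(z)=\sum_{z\in Z_0}F(z)\,\Box\chi_m(z)\le C(m+1)^3m^{-2}\max F.
\]
The sum on the left is asymptotic to $\frac14m^3\int\chi$. Hence $\max F\ge cm^2$ for $m\ge m_0$, with absolute constants $c>0$ and $m_0$. For $2\le m<m_0$, the set $Z_1$ is nonempty, and \eqref{wave} gives $4\max F\ge\ln4$. The two cases together prove the lemma.
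\end{proof}

\begin{lemma}\label{lem:tn}
Let $M=\left(\begin{smallmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{smallmatrix}\right)$ be totally nonnegative, with square blocks of order $m\ge2$, and let $d_1,\dots,d_{2m}$ be its diagonal entries. Then
\begin{equation}\label{tn}
\det M_{12}\,\det M_{21}\le e^{-\gamma_0m^2}\,d_1\cdots d_{2m}.
\end{equation}
\end{lemma}

\begin{proof}
By density, we may assume that $M$ is totally positive. Both sides of \eqref{tn} scale alike when a row or a column is multiplied by a positive number. We may thus assume that the diagonal and the first superdiagonal consist of ones. Consider the minors with rows $\{i,j\}$ and columns $\{j,j+1\}$. They show that row $i$ is nondecreasing up to column $i$ and nonincreasing afterwards. So all entries, and hence all minors, are at most one.

For a totally positive matrix of order $2k$, identity \eqref{dodgson} gives
\[
D(i,j,k)\,D(i+1,j+1,k)\ge D(i+1,j,k)\,D(i,j+1,k).
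\]
The product of these inequalities over $0\le i,j<k$ telescopes to
\begin{equation}\label{block}
D(0,0,k)\,D(k,k,k)\ge D(0,k,k)\,D(k,0,k).
\end{equation}
Let $X,Y\subset\{1,\dots,m\}$ have $k$ elements each. Apply \eqref{block} to the submatrix of $M$ with rows $X\cup(m+Y)$ and columns $Y\cup(m+X)$. Together with \eqref{fischer}, this yields
\begin{align*}
\det M_{11}[X,Y]&\ge\det M_{11}[X,Y]\,\det M_{22}[Y,X]\\
&\ge\det M_{12}[X,X]\,\det M_{21}[Y,Y]\ge\det M_{12}\,\det M_{21}.
\end{align*}
By Lemma~\ref{lem:small}, the first term is at most $e^{-\gamma_0m^2}$ for some $X$ and $Y$.
\end{proof}

\begin{remark}
The order $m^2$ of the exponent is optimal. The Gaussian matrix with entries $e^{-(i-j)^2/m}$ is totally positive and has unit diagonal. The Vandermonde formula gives
\[
\det M_{12}=\det M_{21}=e^{-m^2}\prod_{k=1}^{m-1}\big(1-e^{-2k/m}\big)^{m-k}\ge e^{-Cm^2}.
\]
\end{remark}

\subsection{Crossing families of chords}

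Two crossing families of chords can be placed in a totally nonnegative matrix in two ways, depending on which pair of adjacent arcs supplies the rows. At high contrast, either choice may produce very large diagonal entries in \eqref{tn}. The next proof shows that one of the choices works for a fixed fraction of the chords.

\begin{theorem}\label{thm:cross}
Let $W$ be circularly positive, let $n\ge4$, and let the distinct points
\[
p_1,\dots,p_n,\ q_1,\dots,q_n,\ p_n',\dots,p_1',\ q_n',\dots,q_1'
\]
be in cyclic order. Write $P=(p_s)$, $P'=(p'_s)$, $Q=(q_s)$ and $Q'=(q'_s)$. With $\gamma=\gamma_0/16$,
\begin{equation}\label{cross}
\det W[P,P']\,\det W[Q,Q']\le e^{-\gamma n^2}\prod_{s=1}^n\mu(p_s,p_s')\,\mu(q_s,q_s').
\end{equation}
\end{theorem}

\begin{proof}
Color $(x,y)\in\{1,\dots,n\}^2$ red if $w_{p_xq_y'}w_{q_yp_x'}\le\mu(p_x,p_x')\mu(q_y,q_y')$, and blue otherwise. By Lemma~\ref{lem:mu}(ii), a blue pair satisfies $w_{p_xq_y}w_{p_x'q_y'}\le\mu(p_x,p_x')\mu(q_y,q_y')$.

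Suppose that at least half of the pairs are red. Then one of the $2n-1$ lines $x-y=\mathrm{const}$ contains $m>n/4$ red pairs $(x_s,y_s)$. In particular, $m\ge2$. Number them so that $x_s$ and $y_s$ increase, and take the submatrix of $W$ with
\[
\text{rows }\ (p_{x_1},\dots,p_{x_m},q_{y_1},\dots,q_{y_m}),\qquad
\text{columns }\ (q'_{y_1},\dots,q'_{y_m},p'_{x_1},\dots,p'_{x_m}).
\]
Otherwise, one of the lines $x+y=\mathrm{const}$ contains $m>n/4$ blue pairs. Number them so that $x_s$ increases and $y_s$ decreases, and take
\[
\text{rows }\ (q'_{y_1},\dots,q'_{y_m},p_{x_1},\dots,p_{x_m}),\qquad
\text{columns }\ (p'_{x_1},\dots,p'_{x_m},q_{y_1},\dots,q_{y_m}).
\]
In both cases, the rows followed by the reversed columns are in cyclic order, so the submatrix is totally nonnegative.

Let $X=\{x_s\}$ and $Y=\{y_s\}$, and denote the corresponding increasing subsequences by subscripts. Transposition and simultaneous reversal of rows and columns preserve determinants. Hence the two off-diagonal blocks have determinants $\det W[P_X,P'_X]$ and $\det W[Q_Y,Q'_Y]$. The diagonal entries in positions $s$ and $m+s$ form the product that the color of $(x_s,y_s)$ controls. Lemma~\ref{lem:tn} gives
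\[
\det W[P_X,P_X']\,\det W[Q_Y,Q_Y']\le e^{-\gamma_0n^2/16}\prod_{x\in X}\mu(p_x,p_x')\prod_{y\in Y}\mu(q_y,q_y').
\]
The omitted chords are restored by \eqref{fischer} and $w_{ij}\le\mu(i,j)$.
\end{proof}

\subsection{A coefficient-adapted block partition}

Fix $0<\delta<1$. Apply Gaussian elimination with complete pivoting to a matrix, with any fixed rule for ties, and stop when all remaining entries have modulus at most $\delta$. We call the number of steps the \emph{$\delta$-rank}. A matrix of $\delta$-rank $k$ is within $\delta$, entry by entry, of a matrix of rank $k$. If $k\ge n$, the product of the first $n$ pivots is, up to sign, a minor of order $n$ with modulus greater than $\delta^n$.

An \emph{arc} is a set of cyclically consecutive points. For disjoint arcs $I$ and $J$, put
\[
\mu(i,J):=\max_{j\in J}\mu(i,j),\qquad W^{I\to J}:=\big(w_{ij}/\mu(i,J)\big)_{i\in I,\,j\in J},
\]
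with $0/0:=0$. The entries of $W^{I\to J}$ lie in $[0,1]$. Let
\begin{equation}\label{rank}
n:=\max\{4,\lceil2\gamma^{-1}\ln(1/\delta)\rceil\}.
\end{equation}
We call the pair $\{I,J\}$ \emph{admissible} if
\begin{enumerate}
\item[(A1)] $\mu(i,j)=\min\{\mu(i,J),\mu(j,I)\}$ for all $i\in I$ and $j\in J$;
\item[(A2)] both $W^{I\to J}$ and $W^{J\to I}$ have $\delta$-rank less than $n$.
\end{enumerate}
The distance between $I$ and $J$ plays no role in this definition.

\begin{lemma}\label{lem:nocross}
Let $I_1,I_2,I_3,I_4$ be disjoint arcs in cyclic order. The pairs $\{I_1,I_3\}$ and $\{I_2,I_4\}$ cannot both violate \textup{(A1)}, and they cannot both violate \textup{(A2)}.
\end{lemma}

\begin{proof}
If $\{I,J\}$ violates (A1), then $\mu(i,j)<t:=\min\{\mu(i,J),\mu(j,I)\}$ for some $i$ and $j$. The $t$-clusters of $i$ and $j$ are distinct, and each meets both $I$ and $J$. Suppose that this happens for $\{I_1,I_3\}$ with threshold $t$ and for $\{I_2,I_4\}$ with threshold $t'$. By symmetry, assume $t'\ge t$. Then some $t$-cluster meets both $I_2$ and $I_4$. By Lemma~\ref{lem:mu}(i), it coincides with each of the two distinct $t$-clusters that meet $I_1$ and $I_3$, which is impossible.

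If both pairs violate (A2), each has a scaled minor of order $n$ with modulus greater than $\delta^n$. Label the points involved as in Theorem~\ref{thm:cross}. Both $\mu(p_s,I_3)$ and $\mu(p'_s,I_1)$ are at least $\mu(p_s,p_s')$. Whichever of the two scalings was used, we obtain
\[
\det W[P,P']>\delta^n\prod_s\mu(p_s,p_s'),
\qquad\text{and likewise}\qquad
\det W[Q,Q']>\delta^n\prod_s\mu(q_s,q_s').
\]
Since $\delta^{2n}\ge e^{-\gamma n^2}$ by \eqref{rank}, this contradicts \eqref{cross}.
\end{proof}

\begin{theorem}\label{thm:hier}
Let $W$ be circularly positive on $b\ge2$ points. There is a symmetric array $\widetilde W$ such that
\[
(1-\epsilon)\Lap(W)\preceq\Lap(\widetilde W)\preceq(1+\epsilon)\Lap(W)
\]
and $\Lap(\widetilde W)$ has a scheme of size $\mathcal O(b\log b\log(b/\epsilon))$. The scheme can be computed from $W$ in a number of operations polynomial in $b$. Consequently, the response matrix of any planar network matrix with $b$ cofacial terminals has an approximation with the same relative accuracy and size.
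\end{theorem}

\begin{proof}
Take $\delta=\epsilon b^{-3}$, so that $n=\mathcal O(\log(b/\epsilon))$.

\emph{The partition.} Bisect the $b$ points repeatedly. Level $\ell\le\lceil\log b\rceil$ consists of at most $2^\ell$ nonempty arcs with at most $\lceil b2^{-\ell}\rceil$ points each. On level $\ell\ge1$, examine each pair of distinct arcs whose parents either coincide or form an examined pair that is not admissible. Keep the admissible pairs as blocks. Pairs of single points are admissible, so every pair $i\ne j$ belongs to exactly one block.

View the arcs of one level as points on a circle. By Lemma~\ref{lem:nocross}, the pairs that violate (A1) form a graph without crossing chords, and so do the pairs that violate (A2). Such a graph is outerplanar and has at most twice as many edges as vertices. Level $\ell$ thus has at most $4\cdot2^\ell$ inadmissible pairs, and at most $17\cdot2^\ell$ pairs are examined on level $\ell+1$. Therefore
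\begin{equation}\label{count}
\sum_{\text{blocks }\{I,J\}}(\#I+\#J)=\mathcal O(b\log b).
\end{equation}

\emph{The approximation.} On a block $\{I,J\}$, condition (A2) provides matrices $F$ and $F'$ of rank less than $n$ that are entrywise within $\delta$ of $W^{I\to J}$ and $W^{J\to I}$. For $i\in I$ and $j\in J$, define
\[
\widetilde w_{ij}=\widetilde w_{ji}:=\begin{cases}\mu(i,J)\,F_{ij}&\text{if }\mu(i,J)\le\mu(j,I),\\ \mu(j,I)\,F'_{ji}&\text{otherwise.}\end{cases}
\]
By (A1), $|\widetilde w_{ij}-w_{ij}|\le\delta\mu(i,j)$. Lemma~\ref{lem:spectral} gives the spectral estimate.

\emph{The scheme.} Factor $F=VY^T$, where $V$ has fewer than $n$ orthonormal columns. The first case in the definition of $\widetilde W$ contributes
\begin{equation}\label{prefix}
\mu(i,J)\sum_\nu V_{i\nu}\sum_{j\in J:\ \mu(j,I)\ge\mu(i,J)}Y_{j\nu}x_j
\end{equation}
to $(\widetilde Wx)_i$. Sort $J$ offline by the values $\mu(j,I)$. For fixed $\nu$, the inner sums are then partial sums of a single sequence. So \eqref{prefix} is evaluated for all $i\in I$ in $\mathcal O(n(\#I+\#J))$ operations. The second case and the transposed block are treated in the same way. The diagonal of $\Lap(\widetilde W)$ is stored. By \eqref{count}, the total size is $\mathcal O(nb\log b)$.

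Bottleneck weights, eliminations, orthogonalizations and sorting all take polynomially many operations. The last assertion follows from Lemma~\ref{lem:paths}(i), because the nonnegative diagonal part of the response matrix can be kept exactly.
\end{proof}

\begin{remark}
A criterion based on distance cannot give a uniform rank bound. Consider a square grid with horizontal weights one and vertical weights $\eta$. As $\eta\to0$, the block of the response matrix between the left and right sides, corners excluded, tends to a nonzero multiple of the identity. The partition above subdivides such a block along the channels.
\end{remark}

\begin{remark}
Lemma~\ref{lem:tn} also compresses an arbitrary totally nonnegative $b\times b$ matrix with entries in $[0,1]$. Two blocks on the same antidiagonal of a dyadic partition cannot both have $\delta$-rank at least $n$. Subdividing only the blocks of high $\delta$-rank gives, for $\delta\le1/2$, an entrywise $\delta$-approximation with a scheme of size $\mathcal O(b\log b\log(1/\delta))$.
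\end{remark}

\section{Compression and inversion of the operator}\label{sec:comp}

Let $\bA$ be any positive definite planar network matrix of order $N\ge2$. We approximate $\bA^{-1}$ in three stages, using the following known results.
\begin{enumerate}
\item[(F1)] \emph{Nested dissection} \cite{LRT79}. After reordering, a positive definite matrix of order $\nu\ge2$ with a planar graph has a Cholesky factor with $\mathcal O(\nu\log\nu)$ entries. It can be computed in $\mathcal O(\nu^{3/2})$ operations.
\item[(F2)] \emph{Divisions with few holes} \cite{KMS13}. There are absolute integers $g,r_0\ge1$ with the following property. For $r_0\le r\le N$, the edges of a triangulated plane graph with $N$ vertices can be covered, in time $\mathcal O(N)$, by $\mathcal O(N/r)$ subgraphs. Each has $\mathcal O(r)$ vertices. Of these, $\mathcal O(\sqrt r)$ are shared with other subgraphs, and they lie on at most $g$ faces of the subgraph.
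\item[(F3)] \emph{Preconditioners of linear size} \cite{LPS15,KLPSS16}. For every positive definite network matrix $\bM$ of order $\nu$, there is a matrix $R$ with $\mathcal O(\nu)$ entries, triangular after reordering, such that $C^{-1}\bM\preceq RR^T\preceq C\bM$. The constant $C$ is absolute.
\end{enumerate}
Set
\begin{equation}\label{param}
\tau:=\max\{r_0,\lceil\log(1/\epsilon)\rceil\},\qquad\lambda:=\tau^4,\qquad r:=\lambda^{4g}.
\end{equation}
Then $\log r=\mathcal O(\log\log(1/\epsilon))$. If $r>N$, (F1) already provides an exact scheme of size $\mathcal O(N\log r)$. In the three stages below, we assume $r\le N$.

\subsection{First stage: reduction to a skeleton}

The subgraphs in (F2) may have terminals on several faces, whereas Theorem~\ref{thm:hier} deals with one. We merge faces that are close to each other. The remaining ones interact with small exact rank.

\begin{lemma}\label{lem:division}
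There are $\mathcal O(N/r)$ plane graphs $G_s$, with network matrices $\bK_s$ and terminal sets $B_s$, that have the following properties.
\begin{enumerate}
\item[(i)] Each vertex represents an unknown, and $\bA=\sum_s\bE_s^T\bK_s\bE_s$, where $\bE_s$ copies unknowns to their representatives. An unknown represented by an interior vertex has no other representative.
\item[(ii)] The graph $G_s$ has $\mathcal O(r)$ vertices and $b_s:=\#B_s=\mathcal O(r^{3/4})$ terminals.
\item[(iii)] The set $B_s$ is a disjoint union of at most $g$ cofacial sets. The block of the response matrix $\Lambda_s$ between any two of them has rank $\mathcal O(r/(\lambda b_s))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Triangulate the graph of $\bA$ with edges of weight zero, and apply (F2). Give each edge weight and each row sum of $\bA$ to exactly one subgraph containing that edge or vertex. Declare the shared vertices to be terminals. In each subgraph, assign every terminal to one of the at most $g$ faces from (F2), and call a face marked if a terminal is assigned to it. Property (i) holds at this point.

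Consider one subgraph, with $b$ terminals at the current step. Suppose that two marked faces are joined by a simple curve that meets the drawing only in vertices, and in at most $\lambda b$ of them. Split each of these vertices into two terminals, one for the edges on either side of the curve, and give its row sum to one of the copies. The faces along the curve merge into a single face, which is incident to all the copies. Assign to it the copies and the terminals of the merged faces.

This operation preserves (i) and lowers the number of marked faces. It leaves at most $3\lambda b$ terminals and adds at most $\lambda b$ vertices. Repeat it as long as possible, which is at most $g-1$ times. Since $\lambda^g=r^{1/4}$, property (ii) follows.

Now take two of the remaining marked faces. For a vertex $v$, let $d(v)$ be the least number of vertices, including $v$, on a curve from the first face to $v$ that meets the drawing only in vertices. Adjacent vertices share a face, so their values of $d$ differ by at most one. The terminals of the first face have $d=1$, and those of the second have $d>\lambda b_s$. Hence each of the disjoint sets $\{d=k\}$, $1\le k\le\lambda b_s$, meets every path between the two groups. One of these sets has $\mathcal O(r/(\lambda b_s))$ elements. The interior block of $\bK_s$ is a principal submatrix of $\bA$ and thus positive definite. Lemma~\ref{lem:paths}(ii) gives (iii).
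\end{proof}

Let the \emph{skeleton} $X$ be the set of unknowns represented by terminals, and let $U$ be its complement. Then
\begin{equation}\label{skeleton}
\#X\le\sum_sb_s=\mathcal O(Nr^{-1/4})=\mathcal O(N\tau^{-4}).
\end{equation}
The matrix $\bA_{UU}$ is block diagonal, with planar blocks of order $\mathcal O(r)$. By (F1), its inverse has a scheme of size $\mathcal O(N\log r)$. Minimizing the energy over the unknowns in $U$ shows that the Schur complement is
\begin{equation}\label{schur}
\bM:=\bA_{XX}-\bA_{XU}\bA_{UU}^{-1}\bA_{UX}=\sum_s\bE_s^T\Lambda_s\bE_s,
\end{equation}
where $\bE_s$ is now restricted to terminals. No error has been made so far.

\subsection{Second stage: hierarchical compression of the skeleton matrix}

\begin{lemma}\label{lem:second}
There is a symmetric matrix $\widetilde\bM$ with a scheme of size $\mathcal O(N\tau^{-2})$ such that
\[
(1-\epsilon/2)\bM\preceq\widetilde\bM\preceq(1+\epsilon/2)\bM.
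\]
\end{lemma}

\begin{proof}
Write $\Lambda_s$ as the sum of the Laplacians of its weights within the cofacial sets, plus a remainder. The remainder is a network matrix and hence positive semidefinite. We keep it exactly. It consists of a diagonal and of the blocks from Lemma~\ref{lem:division}(iii), so it has a scheme of size $\mathcal O(b_s+r/\lambda)$.

Approximate each of the Laplacians by Theorem~\ref{thm:hier}, with tolerance $\epsilon/2$. The spectral bounds are preserved by the summation in \eqref{schur}. Since $\log r\,\log(r/\epsilon)=\mathcal O(\tau^2)$ and $r^{-1/4}\le\lambda^{-1}=\tau^{-4}$, the total size is
\[
\mathcal O\Big(\frac Nr\Big(r^{3/4}\tau^2+\frac r\lambda\Big)\Big)=\mathcal O(N\tau^{-2}).\qedhere
\]
\end{proof}

\subsection{Third stage: approximate inversion of the compressed matrix}

A product with $\widetilde\bM$ is now so cheap that a complete iterative solve costs only $\mathcal O(N)$ operations. By (F3) and \eqref{skeleton}, a multiple $\bB$ of $(RR^T)^{-1}$ is symmetric positive definite and satisfies
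\begin{equation}\label{prec}
\operatorname{spec}(\bB\widetilde\bM)\subset[\theta,1],\qquad\bB\text{ has a scheme of size }\mathcal O(N/\tau),
\end{equation}
with an absolute constant $\theta\in(0,1)$. Here (F3) is applied to the network matrix $\bM$.

\begin{lemma}\label{lem:third}
There is a symmetric matrix $\bY$ with a scheme of size $\mathcal O(N)$ such that
\[
(1-\epsilon)\bM^{-1}\preceq\bY\preceq(1+\epsilon)\bM^{-1}.
\]
\end{lemma}

\begin{proof}
Choose $k=\mathcal O(\tau)$ with $(1-\theta)^k\le\epsilon/2$. Starting from $x=0$, perform $k$ steps of the iteration $x\mapsto x+\bB(y-\widetilde\bM x)$. This is a scheme of size $\mathcal O(N)$ for the symmetric matrix
\[
\bY=\big(I-(I-\bB\widetilde\bM)^k\big)\widetilde\bM^{-1}.
\]
By \eqref{prec}, $(1-\epsilon/2)\widetilde\bM^{-1}\preceq\bY\preceq\widetilde\bM^{-1}$. The claim follows from Lemma~\ref{lem:second}, because $(1-\epsilon/2)/(1+\epsilon/2)\ge1-\epsilon$ and $(1-\epsilon/2)^{-1}\le1+\epsilon$.
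\end{proof}

\subsection{Overall error and cost}

\begin{theorem}\label{thm:main}
Let $\bA$ be a positive definite planar network matrix of order $N\ge2$, and let $0<\epsilon\le1/4$. There is a symmetric matrix $\bS$ with
\begin{equation}\label{main}
(1-\epsilon)\bA^{-1}\preceq\bS\preceq(1+\epsilon)\bA^{-1}
\end{equation}
that has a linear scheme with the following properties, where $C$ is an absolute constant.
\begin{enumerate}
\item[(i)] Its size is at most $CN\min\{\log\log(1/\epsilon),\log N\}$.
\item[(ii)] If $\bA$ is scaled so that $\|\bA\|_2=1$ and has condition number $\kappa$, its growth is at most $(N\kappa)^C$.
\item[(iii)] If $\epsilon\le1/N$, a randomized algorithm finds such a scheme, with probability at least $2/3$, in $\mathcal O(N\log^C(1/\epsilon))$ operations of exact arithmetic with square roots.
\end{enumerate}
\end{theorem}

\begin{proof}
For $r>N$, use (F1). Otherwise, given a load vector $y$, compute
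\begin{equation}\label{online}
v=\bA_{UU}^{-1}y_U,\qquad x_X=\bY(y_X-\bA_{XU}v),\qquad x_U=v-\bA_{UU}^{-1}\bA_{UX}x_X.
\end{equation}
The two interior solves have size $\mathcal O(N\log r)$, and everything else has size $\mathcal O(N)$. This proves (i). With
\[
\mathbb H:=\begin{pmatrix}-\bA_{UU}^{-1}\bA_{UX}\\I\end{pmatrix},\qquad \mathbb D:=\begin{pmatrix}\bA_{UU}^{-1}&0\\0&0\end{pmatrix},
\]
the map \eqref{online} is $\bS=\mathbb D+\mathbb H\bY\mathbb H^T$, whereas $\bA^{-1}=\mathbb D+\mathbb H\bM^{-1}\mathbb H^T$. Since $\mathbb D\succeq0$, Lemma~\ref{lem:third} gives \eqref{main}. Parts (ii) and (iii) are proved in Appendices~\ref{app:growth} and~\ref{app:offline}.
\end{proof}

To return to \eqref{pde}, let $\mathcal Rf=((f,\phi_i)_{L^2(\Omega)})_i$ and $\mathcal Lx=\sum_ix_i\phi_i$, where $i$ runs over the interior nodes. Put $\mathcal S=\mathcal L\,\bS\,\mathcal R$.

\begin{corollary}
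Assume \eqref{sign}. For all $f\in L^2(\Omega)$,
\[
\|\mathcal A_h^{-1}f-\mathcal Sf\|_a\le\epsilon\|\mathcal A_h^{-1}f\|_a\le\epsilon\,\frac{\operatorname{diam}(\Omega)}{\pi\sqrt\alpha}\|f\|_{L^2(\Omega)}.
\]
The nodal values of $\mathcal Sf$ are obtained from $\mathcal Rf$ in $\mathcal O(N\log\log(1/\epsilon))$ operations. The constant is independent of $\Omega$, $\mathcal T_h$, $\mathbf A$, $\alpha$ and $\beta$.
\end{corollary}

\begin{proof}
Estimate \eqref{main} means that $\|I-\bA^{1/2}\bS\bA^{1/2}\|_2\le\epsilon$, which gives the first inequality. The second follows from the Poincar\'e--Friedrichs inequality.
\end{proof}

\section{Conclusion}

For monotone planar discretizations, high-contrast channels affect where the interactions of high rank occur, but their number on each level stays proportional to the number of arcs. This gives hierarchical approximations of response matrices that are uniform in the coefficient, and a solution operator with online cost $\mathcal O(N\log\log(1/\epsilon))$.

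The cost bound is asymptotic. We have not optimized the parameters in \eqref{param}, which are far too large for practical use, and we report no experiments. We do not prove that the factor $\log\log(1/\epsilon)$ is necessary. The proof uses both planarity and the sign condition. It therefore leaves open bilinear and higher-order elements, as well as three-dimensional problems.

\appendix

\section{Stability of the online stage}\label{app:growth}

We prove Theorem~\ref{thm:main}(ii). Call a quantity \emph{moderate} if it is at most $(N\kappa)^C$ for an absolute $C$. Combining a bounded number of schemes with moderate growth and moderately many variables gives moderate growth, by the chain rule. The same holds for moderately many schemes that run in parallel.

The spectra of $\bA$, $\bA_{UU}$, $\bM$, $\widetilde\bM$ and $RR^T$ lie in $[(C\kappa)^{-1},C]$. Let $L$ be any of the triangular factors used above. Then $L$, $L^{-1}$ and the reciprocals of the diagonal entries of $L$ are moderate. Substitution with $L$ has the coefficients $1/L_{kk}$ and $-L_{kj}/L_{kk}$, and it propagates errors by $L^{-1}$ and $L^{-1}\operatorname{diag}(L)$. Its growth is therefore moderate, and the same applies to $L^T$.

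The weights of $\Lambda_s$ are bounded by its diagonal entries, which are at most those of $\bA$. So all bottleneck weights are at most one. In \eqref{prefix}, the entries of $F$ have modulus at most two and $V$ has orthonormal columns, so $Y=F^TV$ is moderate. Partial sums propagate errors with factor one. The exact low-rank blocks in Lemma~\ref{lem:second} are factored in the same way. Thus the scheme for $\widetilde\bM$ has moderate growth, and so does one step of the iteration in Lemma~\ref{lem:third}.

An error in one step reaches later steps only through the iterate, which is propagated by powers of $I-\bB\widetilde\bM$. These powers are contractions in the $\widetilde\bM$-norm and hence moderate in the Euclidean norm. The right-hand side reaches the $j$-th iterate through $(I-(I-\bB\widetilde\bM)^j)\widetilde\bM^{-1}$, which is moderate as well. So the scheme for $\bY$ has moderate growth, and (ii) follows from \eqref{online}.

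\begin{remark}
Floating-point evaluation of a scheme is exact evaluation with slightly perturbed coefficients $t_{kj}$. By (i) and (ii), $\mathcal O(\log(N\kappa/\epsilon))$ digits suffice in the online stage to keep the relative error of order $\epsilon$. The contrast thus affects the required word length, through $\log\kappa$, but not our bound on the number of operations.
\end{remark}

\section{Cost of the offline stage}\label{app:offline}

We prove Theorem~\ref{thm:main}(iii). Since $\epsilon\le1/N$, we have $\log N\le\tau$. If $r>N$, (F1) costs $\mathcal O(Nr^{1/2})$ operations. Otherwise, the cuts in Lemma~\ref{lem:division} are found by shortest-path searches in the vertex--face incidence graph. These searches, the response matrices, their approximations and the interior factorizations take $r^{\mathcal O(1)}$ operations per subgraph. Their total cost is $N\tau^{\mathcal O(1)}$.

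It remains to construct $\bB$ with \eqref{prec}, for which we replace (F3) by two algorithmic results.
\begin{itemize}
\item By \cite{BSS12}, a Laplacian with nonnegative weights on $b$ vertices is spectrally equivalent, with absolute constants, to one with $\mathcal O(b)$ edges. The latter is computable in polynomial time.
\item Given a connected graph with $\nu$ vertices and $e$ edges, the algorithm of \cite{KS16} returns, with high probability, a Cholesky factorization of a matrix between $1/2$ and $3/2$ times its Laplacian. The expected cost and the expected number of entries are $\mathcal O(e\log^3\nu)$.
\end{itemize}

Apply the first result to the Laplacian part of each $\Lambda_s$, and keep the diagonal part. By \eqref{skeleton} and \eqref{schur}, this gives a network matrix $\bM'$ with $\mathcal O(N\tau^{-4})$ entries that is spectrally equivalent to $\bM$. Add a ground vertex, joined to each unknown with weight equal to its row sum. The resulting graph is connected because $\bM'$ is positive definite. Apply the second result to it. By Markov's inequality, with probability at least $2/3$ we obtain a valid factorization whose cost and size are
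\[
\mathcal O(N\tau^{-4}\log^3N)=\mathcal O(N/\tau).
\]
Graphs of bounded order are factored exactly.

Given $y$, append the load $-\sum_iy_i$ at the ground vertex. Solve with the factorization, setting the unknown that is eliminated last to zero. Then subtract the value at the ground vertex from all others. This applies the inverse of a positive definite matrix that is spectrally equivalent to $\bM$, so a fixed multiple of it satisfies \eqref{prec}. Changing the vertex that is set to zero changes Euclidean norms by a factor of at most $\mathcal O(\sqrt N)$. The triangular factor and its inverse are therefore moderate, and Appendix~\ref{app:growth} applies to this choice of $\bB$ as well.

\end{document}
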